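# How Much Does Preemption Help? Age of Information Bounds for Updates of Known Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how much preemption can reduce the average age of information (AoI) on a slotted link with Bernoulli arrivals and bounded i.i.d. update sizes that are revealed on arrival. We first derive a closed-form lower bound on the AoI of every causal policy, including policies that buffer updates and resume interrupted transmissions. We then compare this bound with size filters, which admit updates according to size alone and never preempt. For every arrival rate and size distribution, a threshold filter with randomized tie-breaking is within an explicit factor $\rho=1.563\ldots$ of every causal policy. Instances with two update sizes show that no smaller factor holds for size filters, even against the optimal bufferless policy of Wang, Feng and Yang. For the larger class of all bufferless non-preemptive policies, we show that the worst-case factor lies between $1.47$ and $\rho$.

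## I. Introduction

A monitor that tracks a remote process needs recent information. The Age of Information (AoI), defined as the time since the freshest received update was generated, measures how well this need is met [1]. When an update occupies the link for many slots, a newer one may arrive before it is delivered, and the source must choose between them.

Most work on this choice assumes that service times are unknown in advance. Preemption rules have been optimized for sources that generate updates at will [2], [3] and for random arrivals [4], [5]. For New-Better-than-Used service times, a non-preemptive policy is within an additive gap of the optimum [6]. In general, however, the gain from preemption is unbounded, since preemption can keep the AoI finite when the service time has infinite variance [5].

Wang, Feng and Yang [7] study a bufferless link on which sizes are known on arrival. They establish threshold properties of the optimal skip-or-switch policy and compute it by value iteration. For equal sizes, they observe a small gap to the Always Skip policy and propose bounding it. For unequal sizes, they observe a larger gap. Size-based disciplines with a buffer are compared in [8]. In [9], a buffered preemptive policy is shown to be within a factor $4$ of the offline optimum under arbitrary arrivals. To our knowledge, no earlier result bounds the gain from preemption uniformly over distributions of known sizes.

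In this paper, we determine the worst-case gap in the model of [7] when Always Skip is allowed to refuse updates by size. Some refusal is necessary, as the gap is otherwise unbounded. We obtain three results.

1) *A lower bound for all causal policies.* The bound depends on the arrival statistics through one weighted sum, and it remains valid with an unlimited buffer. A bufferless policy attains it asymptotically on a family of two-size instances.

2) *The exact worst-case gain over size filtering.* For every instance, no causal policy improves on a suitable threshold filter by more than a factor $\rho=1.563\ldots$. The optimal policy of [7] approaches this factor over the best size filter.

3) *A limit on all bufferless non-preemptive policies.* On some instances, every such policy loses a factor greater than $1.47$, even if it uses the current AoI and the entire history.

These are worst-case statements over size distributions, and we do not claim that they are tight for equal sizes. The comparison is modeled on prophet inequalities, where balanced thresholds [10] and reductions to extreme distributions [11] are classical. The preemptive policy in our examples uses deliberate waiting, an idea developed in [12].

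Section II gives the model. Section III proves the lower bound, and Section IV treats policies without preemption. We evaluate $\rho$ in Section V and conclude in Section VI.

## II. System Model and Problem Formulation

Slot $t=0,1,\ldots$ is the interval $[t,t+1)$. At time $t$, independently of the past, an update of size $s$ and time stamp $t$ arrives with probability $p_s$. At most one update arrives per slot. The sizes range over a finite set of positive integers, and $0<\sum_s p_s\le 1$. We call $\{p_s\}$ an *instance*. The source knows the instance and sees each size on arrival.

The link serves at most one update per slot, and an update of size $s$ is delivered at the end of its $s$th slot of service. Let $\delta_t$ be the AoI at time $t$. The system starts empty with a finite $\delta_0$. As in [7], the objective is the time-average area under the AoI curve,

$$J(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E\Big[\delta_t+\frac12\Big].$$

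We consider four nested classes of causal, possibly randomized, policies.

- $\Pi_C$ contains all causal policies. They may store any number of updates, and may interrupt and resume transmissions.
- $\Pi$ is the bufferless class of [7]. Each arrival is either dropped (*skip*) or started at once in place of any unfinished update (*switch*).
- $\Pi_N$ contains the policies in $\Pi$ that complete every transmission they start. They may refuse arrivals while idle.
- $\Pi_F$ contains the size filters, defined next.

**Definition 1 (Size Filter).** A size filter is a policy in $\Pi_N$ that, when idle, admits an arrival of size $s$ with a fixed probability $a_s$. It is a *threshold filter* if, for some $D$, $a_s=1$ for all $s<D$ and $a_s=0$ for all $s>D$.

Denote the infima of $J$ over these classes by $J_C\le J^*\le J_N\le J_F$. Thus $J^*$ is the optimum studied in [7], and Always Skip is the filter with $a_s\equiv1$. Our objective is to find how far apart these quantities can be.

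For $\kappa\in(0,1]$, define

$$B=\frac1{e^\kappa-1},\qquad w=\frac1\kappa-B,\qquad A=\frac{e^{-\kappa(1+w)}}{\kappa},\qquad j(\kappa)=\frac1\kappa-A .$$

We will use the standard inequalities $1\le z\coth z\le1+z^2/3$ in the form

$$\frac12-\frac z{12}\le\frac1z-\frac1{e^z-1}\le\frac12,\qquad z>0. \tag{1}$$

In particular, $0<w\le1/2$.

## III. A Lower Bound for Causal Policies

Define the weight

$$\phi_\kappa(\sigma)=\begin{cases}1-\kappa\sigma-(1-\kappa)\sigma^2,&0\le\sigma\le1,\\0,&\sigma>1.\end{cases}$$

**Theorem 1.** *If $D>0$ and $\kappa\in(0,1]$ satisfy*

$$\sum_s p_s\,\phi_\kappa(s/D)\le1-e^{-\kappa/D}, \tag{2}$$

*then $J_C\ge D\,j(\kappa)$.*

The idea is to give the source an unlimited supply of fresh updates of size $D$. We show that an arrival of size $s$ is then worth at most a fraction $\phi_\kappa(s/D)$ of an arrival of size zero.

### A. Plans and Their Values

Throughout this section, time is measured in units of $D$ slots. One slot has length $\eta=1/D$, and we let $q=e^{-\kappa\eta}$. Define

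$$f(y)=(y+B)\,e^{-\kappa(1+y)},\qquad y\ge0 .$$

This function increases on $[0,w]$ and decreases afterwards. It satisfies $f(w)=A$ and $f(0)=f(1)$.

**Definition 2 (Plan).** Suppose the current AoI is $x$. A plan consists of a list of $m\ge0$ updates held by the source and a number $y$. The listed updates have current ages $v_1>\dots>v_m$, all smaller than $v_0:=x$. Let $\tau_i$ be the total remaining transmission time of the first $i$ of them, with $\tau_0=0$. We require $y\ge\tau_m$. The value of the plan is

$$\sum_{i=1}^m(v_{i-1}-v_i)e^{-\kappa\tau_i}+v_me^{-\kappa(1+y)}+f(y). \tag{3}$$

A plan sends its list and then, from time $y$, sends imaginary fresh updates of size $1$ back to back. Its value is the sum of the resulting drops in AoI, discounted at rate $\kappa$. Plans are used only in the analysis.

Let $M$ be the supremum of (3) over all plans. Dropping the discount factors and using $f\le A$ gives

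$$0\le M\le x+A. \tag{4}$$

We have the following observations.

**Lemma 1.** *For all $\sigma>0$ and $\tau\ge0$, there is a $y\ge\tau$ such that, with $\phi=\phi_\kappa(\sigma)$,*

$$e^{-\kappa(\tau+\sigma)}\le\phi+(1-\phi)e^{-\kappa(1+y)}\quad\text{and}\quad f(y)\ge\sup_{z\ge\tau+\sigma}f(z). \tag{5}$$

The proof is given in Appendix A.

**Lemma 2.** *An arrival of size $\sigma$ changes $M$ to a value $M^+\le\phi\,(x+A)+(1-\phi)M$, where $\phi=\phi_\kappa(\sigma)$.*

**Proof:** By (4), the bound holds for plans that omit the new update. Any other plan lists it last, since it has age $0$. For the preceding part of the list, let $P$ be the sum in (3), $v$ the last age, and $\tau$ the total transmission time. If that part is empty, $P=\tau=0$ and $v=x$. In all cases $P+v\le x$.

The plan has value $P+ve^{-\kappa(\tau+\sigma)}+f(z)$ for some $z\ge\tau+\sigma$. With $y$ from Lemma 1, this is at most

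$$\phi\,[P+v+f(y)]+(1-\phi)\big[P+ve^{-\kappa(1+y)}+f(y)\big].$$

The first bracket is at most $x+A$. The second is the value of a plan that was available before the arrival. ∎

Now fix any policy in $\Pi_C$. Let $x_t=\eta\delta_t$ and write $x_{t+1}=x_t+\eta-\Delta_t$, where $\Delta_t\ge0$ is the drop caused by a delivery. Let $M_t$ and $M_t^+$ be the values of $M$ just before and just after the possible arrival at time $t$. The latter is taken before the policy acts.

**Lemma 3.** *$M_t^+\ge q\,(\Delta_t+M_{t+1})$.*

**Proof:** Take a plan available just before the arrival at time $t+1$. Form a plan at time $t$ with the same list, preceded by the update delivered in slot $t$ if $\Delta_t>0$, and with $y$ replaced by $y+\eta$.

The added update contributes $q\Delta_t$. The other age differences in (3) are unchanged. The corresponding $\tau_i$ grow by at most $\eta$, because only one slot of work is done between the two instants. In particular, the new plan is feasible. The last two terms of (3) equal $(v_m+y+B)e^{-\kappa(1+y)}$, and $v_m+y$ is unchanged. Hence every part of the original value is multiplied by at least $q$. ∎

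### B. Proof of Theorem 1

Let $Z_t=x_t+A-M_t$ and $Z_t^+=x_t+A-M_t^+$. By (4), $0\le Z_t\le x_t+A$. The arrival at time $t$ is independent of $Z_t$, so Lemma 2 and (2) give $\mathbb E[Z_t^+]\ge q\,\mathbb E[Z_t]$. Lemma 3 can be rewritten as

$$(1-q)(x_t+A)\ge q\eta+Z_t^+-qZ_{t+1}.$$

Taking expectations and summing, we obtain

$$(1-q)\sum_{t<T}\mathbb E[x_t+A]\ge q\eta T-q\,\mathbb E[x_T+A].$$

We may assume $J(\pi)<\infty$. Then $\mathbb E[x_T]$ is bounded along some sequence $T\to\infty$. Dividing by $T$ along this sequence and returning to slot units gives

$$J(\pi)\ge\frac1{e^{\kappa/D}-1}+\frac12-DA\ge\frac D\kappa-DA=D\,j(\kappa),$$

where the second inequality follows from (1). ∎

## IV. Policies without Preemption

### A. Performance of Threshold Filters

Consider a size filter with $\nu=\sum_sa_sp_s>0$. Let $S$ be the size of an admitted update, so that $\mathbb P[S=s]=a_sp_s/\nu$. Define

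$$\gamma=\frac{1-\nu}{\nu},\qquad \bar X=\gamma+\mathbb E[S],\qquad V=\gamma+\mathbb E[S^2].$$

The next lemma is the slotted form of the known formula for a blocking server [13].

**Lemma 4.** *The average AoI of the filter is $\bar X+V/(2\bar X)$.*

**Proof:** An inter-delivery time is $X=G+S$. The idle time $G$ is geometric and independent of $S$, with $\mathbb E[G]=\gamma$ and $\mathbb E[G^2]=2\gamma^2+\gamma$. Thus $\mathbb E[X]=\bar X$ and $\mathbb E[X^2]=2\gamma\bar X+V$. The AoI at the start of the interval is an independent copy of $S$. The average AoI is therefore $\mathbb E[S]+\mathbb E[X^2]/(2\bar X)$, which equals the stated expression. ∎

**Remark:** If $p_2=p_d=1/4$, Always Skip has AoI at least $d/2$, while admitting only size $2$ gives $5.7$. Hence no constant bounds the loss of Always Skip without a filter.

For $\kappa\in[1/2,1)$, define

$$n(\kappa)=\frac32-\Big(\frac1{\sqrt{2-2\kappa}}-1\Big)^2,\qquad\text{and let}\qquad\rho=\max_{1/2\le\kappa\le3/4}\frac{n(\kappa)}{j(\kappa)}. \tag{6}$$

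With $r=(2-2\kappa)^{-1/2}$, we have $n(\kappa)=2r-\kappa r^2$.

**Lemma 5.** *For every instance, there are $D>0$ and $\kappa\in[1/2,3/4]$ satisfying (2), and a threshold filter with threshold $D$ whose average AoI is at most $D\,n(\kappa)$.*

The proof, given in Appendix B, constructs the filter. It raises the threshold until (2) becomes tight or the threshold reaches the mean inter-delivery time. Combining Lemma 5 with Theorem 1 gives our main upper bound.

**Theorem 2.** *For every instance, some threshold filter $\pi$ satisfies $J(\pi)\le\rho J_C\le\rho J^*$.*

Thus preemption, buffering, resumption and the use of the current AoI together gain at most a factor $\rho$ over one size threshold.

### B. Worst-Case Instances

For large $d$, let $I(\kappa,d)$ be the instance with $p_2=\kappa/d$ and $p_d=1/2$. We call its updates *short* and *long*. Both sizes are at least two and the arrival probability is below one, as assumed in [7].

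**Theorem 3.** *The instances $I(\kappa,d)$ have the following properties.*

*(a) For each $\kappa\in(0,1]$, both $J_C/d$ and $J^*/d$ tend to $j(\kappa)$ as $d\to\infty$.*

*(b) For each $\kappa\in[1/2,1)$, $J_F\ge d\,n(\kappa)-3/2$.*

*(c) For $\kappa=2/3$ and all sufficiently large $d$, $J_N\ge\frac{41}{30}d-5$.*

The proof is given in Appendix C. These instances satisfy (2) with $D=d$, so part (a) shows that $j(\kappa)$ cannot be increased in Theorem 1 for any $\kappa$. Parts (b) and (c) reflect a conflict that preemption removes: a non-preemptive source that sends a long update misses every short update arriving in the meantime.

**Corollary 1.** *With suprema taken over all instances,*

$$\sup\frac{J_F}{J^*}=\sup\frac{J_F}{J_C}=\rho,\qquad\qquad1.47<\sup\frac{J_N}{J^*}\le\rho .$$

**Proof:** The upper bounds follow from Theorem 2. For the equalities, apply Theorem 3(a) and (b) at a maximizer in (6). For the strict inequality, apply (a) and (c) with $j(2/3)=0.9275\ldots$, which gives a ratio above $1.473$. ∎

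## V. Numerical Results

The table evaluates the closed forms in (6).

| $\kappa$ | $1/2$ | $0.6$ | $2/3$ | $0.68$ | $3/4$ |
|---|---|---|---|---|---|
| $j(\kappa)$ | 1.0355 | 0.9685 | 0.9275 | 0.9196 | 0.8799 |
| $n(\kappa)$ | 1.5000 | 1.4861 | 1.4495 | 1.4375 | 1.3284 |
| $n/j$ | 1.4486 | 1.5343 | 1.5628 | 1.5631 | 1.5098 |

The column $\kappa=0.68$ shows that $\rho>1.563$. For an upper bound, let $L=3/2-\kappa/12$. By (1),

$$j(\kappa)=\int_0^{1+w}e^{-\kappa y}dy\ge j_0(\kappa):=\int_0^Le^{-\kappa y}dy .$$

On $[1/2,3/4]$, we have

$$j_0''=\int_0^Ly^2e^{-\kappa y}dy+\Big(\frac L6-\frac\kappa{144}\Big)e^{-\kappa L}>0.$$

Also, $n$ is concave there, because $(2-2\kappa)^{-1/2}-1$ is nonnegative and convex. Hence $g=1.564j_0-n$ is convex.

Direct evaluation gives $g(0.67)\approx0.00061$, $g'(0.67)\approx-0.067$, $g(0.68)\approx0.00055$ and $g'(0.68)\approx0.057$. The tangent at $0.67$ is positive for $\kappa\le0.675$, and the tangent at $0.68$ is positive for $\kappa\ge0.675$. Therefore $g>0$, and

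$$1.563<\rho<1.564 .$$

## VI. Conclusions

We have bounded the benefit of preemption on a slotted link with Bernoulli arrivals and bounded i.i.d. sizes known on arrival. The worst-case gain over size filtering is exactly $\rho=1.563\ldots$, and adding a buffer to the preemptive source does not increase it. The worst-case gain over all bufferless non-preemptive policies lies between $1.47$ and $\rho$. We have not determined its exact value.

## Appendix A: Proof of Lemma 1

A choice of $y$ that works for $\sigma=1$ also works for $\sigma>1$, so assume $\sigma\le1$. Let

$$u=1-\sigma,\qquad\theta=\frac w{1-w},\qquad y_0=\min\{w,\theta u\}.$$

We first show that $y_0$ satisfies (5) when $\tau=0$.

*First inequality.* We must show

$$(1-\phi)\big(1-e^{-\kappa(1+y_0)}\big)\le1-e^{-\kappa\sigma}. \tag{7}$$

We have $1-\phi=\sigma[1-(1-\kappa)u]$. Concavity in $y_0$ gives $1-e^{-\kappa(1+y_0)}\le(1-e^{-\kappa})(1+\kappa B\theta u)$. So the left side of (7) is at most

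$$\sigma(1-e^{-\kappa})\,[1+(\kappa B\theta-1+\kappa)u].$$

The function $(1-e^{-\kappa\sigma})/\sigma=\int_0^\kappa e^{-z\sigma}dz$ is convex in $\sigma$. Its tangent at $\sigma=1$ shows that the right side of (7) is at least

$$\sigma(1-e^{-\kappa})\,[1+(1-\kappa B)u].$$

It therefore suffices that $\kappa B(1+\theta)\le2-\kappa$. Since $\kappa B=1-\kappa w$ and $1+\theta=1/(1-w)$, this is equivalent to $(1-\kappa)(1-2w)\ge0$, which holds.

*Second inequality.* If $\sigma\le w$, then $y_0=w$ maximizes $f$. Otherwise $f$ decreases on $[\sigma,\infty)$, and it suffices to show $f(y_0)\ge f(\sigma)$.

Let $\psi(z)=z-\ln(1+z)$, so that $f(y)=A\exp[-\psi(\kappa(y-w))]$. Put $a=\kappa w$, $b=\kappa(1-w)$ and $\lambda=(\sigma-w)/(1-w)\in(0,1]$. Then $\kappa(y_0-w)=-\lambda a$ and $\kappa(\sigma-w)=\lambda b$. The identity $f(0)=f(1)$ gives $\psi(-a)=\psi(b)$. Since $\psi(z)/z^2=\int_0^1\frac{v}{1+vz}\,dv$ decreases in $z$,

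$$\psi(-\lambda a)\le\lambda^2\psi(-a)=\lambda^2\psi(b)\le\psi(\lambda b).$$

This is the required inequality.

*General $\tau$.* Take $y=\max\{\tau,y_0\}$. If $\tau\le y_0$, both inequalities in (5) follow from the case $\tau=0$.

Suppose $\tau>y_0$. By (7), $e^{-\kappa\sigma}\le\phi+(1-\phi)e^{-\kappa}$, and multiplying by $e^{-\kappa\tau}$ gives the first inequality. If $\tau\ge w$, the second holds because $f$ decreases on $[\tau,\infty)$. If $\tau<w$, it holds because $f(\tau)\ge f(y_0)$. ∎

## Appendix B: Proof of Lemma 5

*Construction.* Let $s_1<s_2<\cdots$ be the sizes with positive probability. We move continuously through the threshold filters. With $D=s_1$, raise $a_{s_1}$ from $0^+$ to $1$. Then raise $D$ to $s_2$, raise $a_{s_2}$ from $0$ to $1$, and so on. After the largest size, let $D\to\infty$.

Along this path, $r:=\bar X/D$ is continuous. It tends to infinity at the beginning and to zero at the end. While $r\ge1$, define

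$$\kappa=1-\frac1{2r^2},\qquad\alpha=\frac\kappa D,\qquad\beta=1-e^{-\alpha},\qquad\Phi=\sum_sp_s\phi_\kappa(s/D).$$

These quantities are continuous, and initially $\Phi=0<\beta$. Stop at the first point where $r=1$ or $\Phi=\beta$. At this point (2) holds and $\kappa\ge1/2$.

Let $u=\kappa r=\alpha\bar X$. We will prove that

$$V\le2\bar X^2(1-u). \tag{8}$$

By Lemma 4, this bounds the AoI of the filter by $\bar X(2-u)=D(2r-\kappa r^2)=D\,n(\kappa)$. Since $V>0$, it also gives $\kappa/\sqrt{2-2\kappa}=u<1$, and hence $\kappa<3/4$. So (8) proves the lemma.

Since $1\le S\le D$, we have $\mathbb E[(S-1)(D-S)]\ge0$. This gives

$$V\le D\,\mathbb E[S]+\bar X-D. \tag{9}$$

*Case 1: $r=1$.* Here $u=1/2$ and $\bar X=D$. By (9), $V\le D^2$, which is (8).

*Case 2: $\Phi=\beta$ and $\gamma\le\beta\bar X^2$.* All sizes below $D$ are admitted, and $\phi_\kappa(s/D)=0$ for $s\ge D$. Thus $\Phi=\nu\,\mathbb E[\phi_\kappa(S/D)]$. Using $1/\nu=1+\gamma$ and $(1-\kappa)/D^2=1/(2\bar X^2)$, we get

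$$(1+\gamma)\beta=1-\alpha\,\mathbb E[S]-\frac{\mathbb E[S^2]}{2\bar X^2}. \tag{10}$$

Rearranging,

$$\frac V{2\bar X^2}=1-u+\Big[\gamma(\alpha-\beta)-\frac\beta2\Big]+\frac12\Big[\frac\gamma{\bar X^2}-\beta\Big].$$

The second bracket is nonpositive by assumption. For the first, (10) gives $(1+\gamma)\beta\le1$, that is, $\gamma\le1/(e^\alpha-1)$. Moreover, $\alpha\ge\beta$, and $(\alpha-\beta)/(e^\alpha-1)\le\beta/2$ is equivalent to $2\alpha\le e^\alpha-e^{-\alpha}$. So the first bracket is also nonpositive, and (8) follows.

*Case 3: $\gamma>\beta\bar X^2$.* Now $\mathbb E[S]<\bar X-\beta\bar X^2$. We use $1-e^{-z}\ge z-z^2/2$. If $u\ge1$, then $\beta\ge1-e^{-1/\bar X}$ and $\mathbb E[S]<1/2$, which is impossible. Hence $u<1$, and

$$1\le\mathbb E[S]<(1-u)\bar X+\frac{u^2}2<c+\frac12,\qquad c:=(1-u)\bar X .$$

In particular, $c>1/2$. Since $\bar X\ge D$, (9) gives

$$V<Dc+\frac{2\bar X-D}2\le Dc+(2\bar X-D)c=2\bar Xc,$$

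which is (8). ∎

## Appendix C: Proof of Theorem 3

*Proof of Theorem 3(a).* Take $D=d$ and $\alpha=\kappa/d$. The left side of (2) is at most $\alpha(1-2\alpha)\le1-e^{-\alpha}$. Theorem 1 then gives $J_C\ge d\,j(\kappa)$.

For the upper bound, consider the following policy in $\Pi$. It switches to every short update. It admits a long update exactly when the link is idle and at least $\lceil wd\rceil$ slots have passed since the latest short arrival.

Divide time into cycles at the short arrivals, and scale time and age by $1/d$. The scaled cycle length converges to an exponential variable of rate $\kappa$. Each wait for a long arrival has mean $O(1/d)$. Hence, while the cycle lasts, the starting times of long updates converge in probability to $w,w+1,w+2,\ldots$. At almost every time $y$ in the cycle, the AoI converges in probability to

$$a(y)=y-w\,\mathbf 1\{y\ge w+1\}-\sum_{i\ge2}\mathbf 1\{y\ge w+i\}.$$

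Every short update not followed by another in the next slot is delivered. So the first two slots of a cycle have expected unscaled cost $O(d)$, which vanishes after scaling. In the rest of the cycle, the AoI is at most the time since the cycle began. The renewal-reward theorem and dominated convergence give

$$\limsup_{d\to\infty}\frac{J^*}d\le\int_0^\infty\kappa e^{-\kappa y}a(y)\,dy=\frac1\kappa-(w+B)e^{-\kappa(1+w)}=j(\kappa).$$

*Proof of Theorem 3(b).* A filter that admits nothing has infinite AoI. For any other filter, write $a_2p_2=k/d$ and $a_dp_d=m/d$, where $0\le k\le\kappa$. Let

$$R=\frac{1+m}{k+m}\ge1,\qquad\zeta=\mathbb P[S=d]=\frac m{k+m}\le1 .$$

Then $\bar X=dR+1-2\zeta$ and $V\ge d^2\zeta$. By Lemma 4, the AoI is at least

$$dR-1+\frac{d^2\zeta}{2(dR+1)}\ge d\Big(R+\frac\zeta{2R}\Big)-\frac32 .$$

We have $kR+(1-k)\zeta=1$. Since $k\le\kappa$ and $R\ge\zeta$, it follows that $\kappa R+(1-\kappa)\zeta\ge1$. With $r=(2-2\kappa)^{-1/2}$, this reads $\zeta/2\ge r^2(1-\kappa R)$. Therefore

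$$R+\frac\zeta{2R}\ge R+\frac{r^2}R-\kappa r^2\ge2r-\kappa r^2=n(\kappa).$$

*Proof of Theorem 3(c).* Let $\kappa=2/3$, $\ell=41/30$ and $x^*=\frac32\ln\frac{15}4=1.9826\ldots$. Define

$$h_0(x)=\begin{cases}\frac32x-\frac15\big(e^{2x/3}-1\big),&0\le x\le x^*,\\h_0(x^*)+x-x^*,&x>x^*,\end{cases}\qquad h(x)=h_0(\min\{x,6\}).$$

The derivative $h_0'$ is continuous, at least $1$, and $\frac13$-Lipschitz. Also, $0\le h\le7$. Substitution gives

$$x-\ell+h_0'(x)-\kappa h_0(x)=\tfrac13(x-x^*)^+. \tag{11}$$

The function $h(x)-x$ is maximized at $x^*$, where it equals $0.4413\ldots$, and $h(1)=1.3104\ldots$. Hence

$$x+\tfrac12-\ell+h(1)-h(x)\ge0.002\qquad\text{for all }x\ge0. \tag{12}$$

Under any policy in $\Pi_N$, divide time into *steps*, each of which is one idle slot or one complete transmission. For a step that starts with AoI $dx$ and ends with AoI $dx'$, let

$$Y=(\text{area under the AoI curve})-\ell d\cdot(\text{length})+d^2\,[h(x')-h(x)].$$

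There are three kinds of steps.

- *Idle slot.* Here $Y=d(x-\ell)+\frac12+d^2[h(x+1/d)-h(x)]$. If $x\le5$, Taylor's bound and (11) give $Y\ge\kappa d\,h(x)$. If $x>5$, (11) gives $x-\ell\ge\kappa h(x)$, and the same bound follows because $h$ is nondecreasing.
- *Long update.* By (12), $Y\ge0.002d^2$. For large $d$, this is at least $\kappa d\,h(x)$.
- *Short update.* Here $Y\ge-2\ell d-d^2h(x)$.

The third kind requires a short arrival at the start of the step, which has probability $\kappa/d$ given the past. Thus, whatever the policy does,

$$\mathbb E[Y\mid\text{past}]\ge\Big(1-\frac\kappa d\Big)\kappa d\,h(x)-\frac\kappa d\big(2\ell d+d^2h(x)\big)=-\kappa^2h(x)-2\kappa\ell\ge-5 .$$

Sum over the steps that begin before time $T$. There are at most $T$ of them, they cover $[0,T)$, and they end by time $T+d$. The terms in $h$ telescope. So the expected area over $[0,T+d)$ is at least $(\ell d-5)T-7d^2$. Letting $T\to\infty$ gives $J_N\ge\ell d-5$. ∎
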